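\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\OS}{\mathrm{OS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\begin{document}

\title[Optimal recovery of the MD beyond shrinkage]{Optimal Recovery of the Mahalanobis Distance beyond Shrinkage: Exact Loss and Adaptation to an Unknown Signal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the precision matrix behind the Mahalanobis distance (MD) from noisy observations whose dimension is proportional to their number. Gavish, Talmon, Su and Wu found the best eigenvalue shrinker for this problem under the operator norm loss. For every signal distribution of fixed rank with four moments, and all but countably many aspect ratios, we determine the smallest asymptotic loss among all estimators whose spectrum concentrates at zero. We then construct a single estimator that attains it without knowing the distribution or the rank. The shrinker is optimal in this larger class for Gaussian signals, but above the spectral threshold it is strictly suboptimal for every patch of a manifold. The gain can be an arbitrarily large factor, and recovery can be possible at noise levels where shrinkage fails completely.
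\end{abstract}

\maketitle

\section{INTRODUCTION}

Point clouds with many coordinates often lie near a manifold of small dimension, and an algorithm that learns the manifold has to decide how to compare nearby points. The local Mahalanobis distance (MD) is a common choice, because it undoes deformations introduced by the measurement device \cite{SC,TC}. To compute it one needs the pseudo-inverse of a local covariance matrix, called the precision matrix. If the data are noisy and the dimension $p$ is comparable to the sample size $n$, then neither the eigenvalues nor the eigenvectors of the sample covariance are consistent \cite{BBP,Paul}, and inversion amplifies the errors.

Building on the theory of Donoho, Gavish and Johnstone \cite{DGJ}, Gavish, Talmon, Su and Wu \cite{GTSW} solved this problem within the class of eigenvalue shrinkers that send the noise bulk to zero. They computed the optimal shrinker and its operator norm loss in the Gaussian spiked model, found that it fails when a spike is below the spectral threshold, and proposed to use it on manifolds. A patch of a manifold, however, is not Gaussian. It is bounded, and curvature ties its coordinates to one another. The sample covariance is then no longer a sufficient statistic, and the best shrinker need not be the best estimator.

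In this paper we allow an arbitrary signal distribution and arbitrary functions of the data. Of the definition of a shrinker we retain only the requirement that most eigenvalues of the estimate be near zero. The smallest achievable loss turns out to be $\|H(I-C_*)^{1/2}\|$. Here $H$ is the precision matrix in signal coordinates, and $C_*$ is a matrix of squared cosines that solves a finite-dimensional variational problem. We show that one estimator attains this loss for all signal distributions simultaneously, except possibly at countably many aspect ratios. The formula reduces to that of \cite{GTSW} for a Gaussian signal and is never larger than theirs. On a manifold it is strictly smaller whenever the shrinker does not fail, and in some cases where it does.

Our main external input is the limiting mutual information of low-rank matrix models with known priors. It was predicted in \cite{LKZ} and proved by Miolane \cite{Mio} and, in the form we need, by Reeves \cite{Ree}. Our variational problem is a specialization of theirs, and we borrow the device of a weak side channel from the study of overlap concentration \cite{Bar,Ree,CI}. It is known that non-Gaussian priors permit improvements over principal components \cite{MV}, and Mendes et al.\ \cite{Men} analyze a two-spike model in which dependence between latent coordinates reveals a direction that principal components miss. The closest work on unknown priors is the empirical Bayes method of Zhong, Su and Fan \cite{ZSF}. It starts from the principal components of distinct supercritical spikes and matches an oracle message passing algorithm, so it is optimal in mean square when that algorithm is. We attain the information-theoretic limit itself, in operator norm, and we allow some or all of the spikes to be subcritical. Unlike the methods of \cite{GTSW,ZSF}, our estimator uses an exponentially large search. The results concern statistical limits, and we make no claim about efficient computation.

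\section{PROBLEM SETUP}

\subsection{Spiked model with a general signal}
As in \cite{GTSW}, the mean of the signal and the noise level $\sigma$ are known. We take the mean to be $0$, and $\sigma=1$ until Section \ref{sec:sigma}. The data are
\begin{equation}\label{model}
y_i=Ux_i+\xi_i\in\R^p,\qquad i=1,\dots,n,
\end{equation}
where $U\in\R^{p\times K}$ is an unknown frame, meaning that $U^\top U=I$. The vectors $x_i\sim\pi$ and $\xi_i\sim\Nc(0,I_p)$ are all independent. We write $X$ and $Y$ for the matrices with rows $x_i^\top$ and $y_i^\top$, and $S_n=Y^\top Y/n$.

\begin{assum}[Proportional growth]\label{a1}
As $n\to\infty$, $p/n\to\beta\in(0,\infty)$.
\end{assum}

\begin{assum}[General signal]\label{a2}
The law $\pi$ on $\R^K$ is fixed. It has mean zero, a finite fourth moment, and covariance $\Lambda=\diag(\ell_1,\dots,\ell_K)$, where $\ell_1\ge\dots\ge\ell_K>0$.
\end{assum}

The signal covariance is $\Sigma_X=U\Lambda U^\top$. The spiked model of \cite{GTSW} is the case $\pi=\Nc(0,\Lambda)$ with distinct spikes $\ell_i$ and $\beta\le1$.

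Unless stated otherwise, $U$ is uniformly distributed over frames and independent of everything else. Lower bounds for this prior imply minimax lower bounds over $U$. Our upper bound holds for every deterministic sequence of frames.

\subsection{Manifold model}
Following \cite[Sections 3.1 and 5]{GTSW}, suppose that a compact manifold lies in a subspace of fixed dimension, and that we know which samples come from a given patch of it. After centering, these samples obey \eqref{model}, where $\pi$ is the conditional law of the patch in its principal coordinates. In particular $\pi$ has compact support. For a small patch, the leading $\ell_i$ belong to the tangent directions and the others are caused by curvature.

\section{PRECISION MATRIX AND MAHALANOBIS DISTANCE ESTIMATION}

Fix a known cutoff $\tau\in[0,\ell_1)$ and let $d=\#\{i:\ell_i>\tau\}$. The precision matrix is
\[
T=UHU^\top,\qquad H=\diag(1/\ell_1,\dots,1/\ell_d,0,\dots,0),
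\]
and the squared MD of a point $z$ is $z^\top Tz$. The choice $\tau=0$ gives $T=\Sigma_X^\dagger$. A cutoff between the tangent and the curvature eigenvalues gives the truncated pseudo-inverse that \cite{GTSW} uses on manifolds.

An estimator is a symmetric matrix $M_n$ that depends measurably on $Y$ and possibly on independent randomness. Its loss is
\[
L_n(M_n)=\sup_{|z|=1}|z^\top(T-M_n)z|=\|T-M_n\|.
\]
Throughout, $\|\cdot\|$ is the operator norm, $\preceq$ is the positive semidefinite order, and projections are orthogonal.

\begin{defn}
A sequence of estimators is \emph{bulk-free} if, for every $\epsilon>0$, the fraction of its eigenvalues outside $[-\epsilon,\epsilon]$ tends to zero in probability.
\end{defn}

This class contains all estimators of rank $o_P(p)$, and hence all the shrinkers of \cite{GTSW}. It also contains every $M_n\succeq0$ whose error, averaged over unit test vectors $z$, tends to zero. It excludes rules such as $I_p/(2\ell_d)$, which has loss $1/(2\ell_d)$ but merely returns the Euclidean distance. We also bound what can be gained by leaving the class.

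Put
\[
c(\ell)^2=\frac{(\ell^2-\beta)_+}{\ell^2+\beta\ell},\qquad s(\ell)^2=1-c(\ell)^2,\qquad C_{\OS}=\diag\big(c(\ell_1)^2,\dots,c(\ell_K)^2\big).
\]
Since $s(\ell)/\ell$ is strictly decreasing, the optimal shrinkage loss in \cite[Theorem 2 and Corollary 1]{GTSW} can be written as
\begin{equation}\label{LOS}
L_{\OS}=\|H(I-C_{\OS})^{1/2}\|=s(\ell_d)/\ell_d .
\end{equation}
For $\ell_d\le\sqrt\beta$ this equals $1/\ell_d$, the loss of the zero matrix, and we say that the estimator fails. We address three questions.
\begin{enumerate}
\item What replaces \eqref{LOS} when all bulk-free estimators compete?
\item Can that loss be attained when $\pi$ is unknown?
\item When is it smaller than $L_{\OS}$?
\end{enumerate}

\section{OPTIMAL RECOVERY OF THE PRECISION MATRIX UNDER THE GENERAL SPIKED MODEL}

We write $\MI$ for mutual information, $\KL$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. Let $x\sim\pi$ and $g\sim\Nc(0,I_K)$ be independent. For a $K\times K$ matrix $C\succeq0$, let $w_C=C^{1/2}x+g$ and
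\[
\psi(C)=\tfrac12\tr(C\Lambda)-\MI(x;w_C),\qquad
\Gamma(C)=\E\big[\E[x|w_C]\,\E[x|w_C]^\top\big].
\]

\begin{defn}
The \emph{potential} of $\pi$ at $\beta$ is
\[
\Phi(C)=\psi(C)+\frac\beta2\big(\tr C+\log\det(I-C)\big),\qquad 0\preceq C\prec I .
\]
We call $\beta$ \emph{regular} for $\pi$ if $\Phi$ has exactly one maximizer.
\end{defn}

\begin{thm}[The optimal asymptotic loss]\label{main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(i)] There is a maximizer $C_*=C_*(\beta)$ of $\Phi$ such that $C\preceq C_*$ for every maximizer $C$. All but countably many $\beta$ are regular.
\item[(ii)] Let $L_*=\|H(I-C_*)^{1/2}\|$. Every bulk-free sequence of estimators, even one that depends on $\pi$, satisfies $L_n(M_n)\ge L_*-o_P(1)$.
\item[(iii)] There is a sequence of estimators $\widehat M_n\succeq0$ of rank at most $\log n$, which does not depend on $\pi$ or $K$, such that $L_n(\widehat M_n)\to L_*$ in probability for every $\pi$, every regular $\beta$ and every sequence of frames $U$.
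\item[(iv)] If $\beta$ is regular, every sequence of estimators, bulk-free or not, satisfies $L_n(M_n)\ge c(\ell_d)L_*-o_P(1)$.
\end{enumerate}
\end{thm}

The proof occupies Sections \ref{sec:overlap}--\ref{sec:calib}. It relies on the following three known results.

\begin{enumerate}
\item[(F1)] \emph{Gaussian channels} \cite{GSV,RPD}. If $\E|S|^2<\infty$ and $G$ is an independent standard Gaussian vector, then
\[
\MI(S;\sqrt\delta S+G)=\frac12\int_0^\delta\E\big|S-\E[S\,|\,\sqrt tS+G]\big|^2dt .
\]
This is concave in $\delta$ and at most $\delta\E|S|^2/2$. The function $\psi$ is convex and continuously differentiable on $\{C\succeq0\}$, with gradient $\Gamma/2$. The map $\Gamma$ is nondecreasing, and $0\preceq\Gamma\preceq\Lambda$. Observing $w_C$ and $w_{C'}$ with independent noises is equivalent to observing $w_{C+C'}$.

\item[(F2)] \emph{Mismatched estimation} \cite{Ver}. Let $\rho$ and $\rho'$ be compactly supported laws on a Euclidean space, and let $S\sim\rho$. Let $m_t$ and $m_t'$ be the posterior means computed from $\sqrt tS+G$ with the priors $\rho$ and $\rho'$. Then $\int_0^\infty\E|m_t-m_t'|^2dt=2\KL(\rho\|\rho')$.

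\item[(F3)] \emph{Limiting information} \cite[Corollary 1]{Ree}. Let $A,G\in\R^{p\times K}$ and $\Xi\in\R^{n\times p}$ be standard Gaussian, independent of each other and of $X$. For every $\Delta\succeq0$,
\[
\frac1n\MI\Big(X,A;\ \frac{XA^\top}{\sqrt p}+\Xi,\ A\Delta^{1/2}+G\Big)\to\frac12\tr\Lambda+\frac\beta2\tr\Delta-F(\Delta),
\]
where, with $\psi_0(R)=\frac12(\tr R-\log\det(I+R))$,
\[
F(\Delta)=\max_{\substack{0\preceq Q\preceq\Lambda\\0\preceq C\preceq I}}\ \inf_{R,R'\succeq0}\Big\{\psi(R)+\beta\psi_0(\Delta+R')+\tfrac12\tr(QC-RQ-\beta R'C)\Big\}.
\]
\end{enumerate}

To read (F3) from \cite{Ree}, use the embedding of Proposition 1 there. The rows are $(x,0)$ or $(0,g)$ in $\R^{2K}$, with probabilities in the ratio $1:\beta$, and their types are given as side information. The coupling pairs the first $K$ coordinates of one row with the last $K$ of another. The off-diagonal blocks of the variational parameters enter only through their mutual inner product, and can be set to zero. The numbers of rows of each type can be taken deterministic, since one row changes the information by $O(1)$.

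\subsection{The optimal overlap}\label{sec:overlap}

We first compute how much a side observation $Z_\Delta=\sqrt p\,U\Delta^{1/2}+G$ adds to the data.

\begin{lem}\label{info}
For every $\Delta\succeq0$,
\[
\frac2p\MI(U;Z_\Delta\,|\,Y)\to J(\Delta):=\min_{0\preceq C\prec I}\Big\{\tr\big(\Delta(I-C)\big)+\frac2\beta\big(\max\Phi-\Phi(C)\big)\Big\}.
\]
\end{lem}

\begin{proof}
For $R\succeq0$ and $0\preceq C\prec I$, convexity of $\psi_0$ gives
\begin{equation}\label{dual}
2\psi_0(R)\ge\tr(RC)+\tr C+\log\det(I-C),
\end{equation}
with equality when $C=I-(I+R)^{-1}$. We claim that
\begin{equation}\label{F}
F(\Delta)=\max_{0\preceq C\prec I}\big\{\Phi(C)+\tfrac\beta2\tr(\Delta C)\big\}.
\end{equation}
For the inequality $\ge$, take $Q=\Gamma(C)$ in (F3), and use \eqref{dual} together with $\psi(R)\ge\psi(C)+\frac12\tr((R-C)Q)$. For the inequality $\le$, given $(Q,C)$, take $R'=Q/\beta$ and $R=I-(I+\Delta+R')^{-1}$. By the equality case of \eqref{dual}, the expression in braces in (F3) is then $\Phi(R)+\frac\beta2\tr(\Delta R)$.

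Next we replace $A/\sqrt p$ by the uniform frame $U=A(A^\top A)^{-1/2}$. Write $\MI(S)$ for the information in $S$ observed in standard Gaussian noise. Given two coupled signals $S$ and $S'$, split the noise into independent parts of variances $1-\epsilon$ and $\epsilon$, and add these to $S$ and to $S'-S$. Data processing and (F1) give
\[
\MI(S')\le\frac{\MI(S)}{1-\epsilon}+\frac{\E|S'-S|^2}{2\epsilon}.
\]
Apply this in both directions to $(XA^\top/\sqrt p,A\Delta^{1/2})$ and $(XU^\top,\sqrt pU\Delta^{1/2})$. Their mean square distance is $O(1)$, because
\[
\E\|A/\sqrt p-U\|_F^2\le\E\|A^\top A/p-I\|_F^2=O(1/p).
\]
The two informations therefore differ by $o(n)$. The lemma now follows from (F3), \eqref{F} and the identity $\MI(U;Z_\Delta|Y)=\MI(X,U;Y,Z_\Delta)-\MI(X,U;Y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
The function $\Phi$ is continuous and tends to $-\infty$ as $\|C\|\to1$. So its set of maximizers $\mathcal C$ is nonempty and compact. As $\delta\downarrow0$, the minimizers in $J(\delta\Delta)$ accumulate in $\mathcal C$. Hence
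\[
J(\delta\Delta)/\delta\to J_0(\Delta):=\min_{C\in\mathcal C}\tr(\Delta(I-C)).
\]
The observation $Z_{\Delta+\Delta'}$ is equivalent to a pair $Z_\Delta,Z_{\Delta'}$ that is conditionally independent given $(U,Y)$. Thus $J$ is subadditive, and so is $J_0$. Let $C_*$ have the largest trace in $\mathcal C$. For $0\preceq\Delta\preceq I$,
\[
\tr(I-C_*)=J_0(I)\le J_0(\Delta)+J_0(I-\Delta)\le\tr(\Delta(I-C_*))+\tr((I-\Delta)(I-C_*)).
\]
The two ends agree, so $J_0(\Delta)=\tr(\Delta(I-C_*))$. Taking $\Delta=aa^\top$ with $|a|=1$ shows that $C\preceq C_*$ for all $C\in\mathcal C$. We also record that
\begin{equation}\label{slope}
J(\delta aa^\top)/\delta\le1-a^\top C_*a,\qquad\lim_{\delta\downarrow0}J(\delta aa^\top)/\delta=1-a^\top C_*a .
\end{equation}

Finally, $\max\Phi$ is a convex function of $\beta$, and every $C\in\mathcal C$ provides the subgradient $\frac12(\tr C+\log\det(I-C))$. This expression is strictly decreasing in $C$. So $\mathcal C=\{C_*\}$ wherever $\max\Phi$ is differentiable in $\beta$, which excludes at most countably many points.
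\end{proof}

\subsection{Derivation of the lower bound}

For a law $\nu$ on $\R^k$, let $\Pi_\nu(\cdot|Y)$ be the posterior on $p\times k$ frames computed as if the signal law were $\nu$. Its density with respect to the uniform law is proportional to
\[
V\mapsto\prod_{i=1}^n\int\exp\big(y_i^\top Vx-|x|^2/2\big)\,\nu(dx).
\]
Suppose that $k=K$ and that the data come from $\pi$. By convexity, the relative entropy between the laws of $(U,Y)$ under $\pi$ and under $\nu$ is at most $nW_2(\pi,\nu)^2/2$. The chain rule then gives
\begin{equation}\label{mismatch}
\E\,\KL\big(\Pi_\pi(\cdot|Y)\,\|\,\Pi_\nu(\cdot|Y)\big)\le nW_2(\pi,\nu)^2/2 .
\end{equation}

The next lemma says that no estimated subspace of dimension $o(p)$ has squared cosines exceeding $C_*$ in any direction. The idea is that a better subspace would predict the side observation better than its true conditional density does.

\begin{lem}\label{converse}
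Let the estimator $P$ be a projection of rank at most $k$, where $1\le k=o(p)$. Then $U^\top PU\preceq C_*+o_P(1)I$.
\end{lem}

\begin{proof}
Fix a unit vector $a$ and $\delta>0$. Let $z=\sqrt{\delta p}\,Ua+g'$, with $g'\sim\Nc(0,I_p)$ independent of everything else. This observation is equivalent to $Z_{\delta aa^\top}$. Define
\[
r_\nu=\int\exp\big(\sqrt{\delta p}\,z^\top Va-\delta p/2\big)\,\Pi_\nu(dV|Y).
\]
Then $r_\pi$ is the conditional density of $z$ given $Y$, relative to $\Nc(0,I_p)$, and $\E\log r_\pi=\delta p/2-\MI(U;z|Y)$.

We show that $\log r_\pi$ concentrates. Choose $\nu$ supported in a ball of some radius $b$, with $W_2(\pi,\nu)\le\epsilon$. By \eqref{mismatch} and data processing, $\E\log(r_\pi/r_\nu)\le n\epsilon^2/2$. The negative part of this logarithm has mean at most $\E[r_\nu/r_\pi]=1$. Therefore
\[
\E|\log r_\pi-\log r_\nu|\le n\epsilon^2/2+2 .
\]
The function $\log r_\nu$ is $2b$-Lipschitz in each $y_i$ and $\sqrt{\delta p}$-Lipschitz in $z$. By the Efron--Stein and Gaussian Poincar\'e inequalities, its variance given $U$ is at most $4b^2(1+\tr\Lambda)n+\delta p$. By rotation invariance, its conditional mean does not depend on $U$. As $\epsilon$ is arbitrary, Lemma \ref{info} yields
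\begin{equation}\label{conc}
\frac2{\delta p}\log r_\pi\to1-\frac{J(\delta aa^\top)}\delta\quad\text{in probability}.
\end{equation}

Now let $\alpha=p/k\to\infty$, and let $\tilde r$ be the density at $z$ of $\Nc(0,I_p+\alpha P)$ relative to $\Nc(0,I_p)$. Since $\E|Pg'|^2\le k$,
\[
\log\tilde r\ge\frac{\alpha|Pz|^2}{2(1+\alpha)}-\frac k2\log(1+\alpha)=\frac{\delta p}2|PUa|^2+o_P(p).
\]
Conditioning on $(Y,P)$ shows that $\E[\tilde r/r_\pi]=1$. By Markov's inequality, $\log\tilde r\le\log r_\pi+\sqrt p$ with probability tending to one. Combining this with \eqref{conc}, and letting $\delta\downarrow0$ in \eqref{slope}, we obtain $|PUa|^2\le a^\top C_*a+o_P(1)$. A finite net of the unit sphere of $\R^K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
For every projection $P$,
\begin{equation}\label{residual}
\|T(I-P)\|^2=\|T(I-P)T\|=\|H(I-U^\top PU)H\|.
\end{equation}
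Let $P$ be the spectral projection of $M_n$ for the complement of $[-\epsilon,\epsilon]$. There is a deterministic $k=o(p)$ such that $\rank P\le k$ with probability tending to one. Replace $P$ by $0$ off this event. On the event,
\[
L_n(M_n)\ge\|(T-M_n)(I-P)\|\ge\|T(I-P)\|-\epsilon .
\]
By Lemma \ref{converse} and \eqref{residual}, the right side is at least $L_*-\epsilon-o_P(1)$.
\end{proof}

\subsection{Recovery of the subspace when $\pi$ is unknown}

The posterior mean of $U$ is not a suitable estimate: it depends on $\pi$, and it vanishes when $\pi$ is symmetric. A weak side observation would break the symmetry, and by (F2) it would also make the posterior mean insensitive to small errors in $\pi$. We have no such observation, but it carries so little information that we can guess it and check the guesses on held-out samples.

Reserve the last $m=\lfloor n/\log n\rfloor$ samples for Section \ref{sec:calib}. Given a finitely supported law $\nu$ on $\R^k$ and $\gamma\in(0,1/2]$, put $\delta=\gamma^2$. For large $n$, define a projection $P_{\nu,\gamma}$ as follows.
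\begin{enumerate}
\item Split the other samples into $Y_1$ and $Y_2$, of sizes $n_1=n-m-n_2$ and $n_2=\lfloor\gamma n\rfloor$.
\item For $t\in[0,\delta]$ and $Z\in\R^{p\times k}$, let $P(t,Z)$ be the projection onto the column space of
\[
\mu_\nu(t,Z)=\frac{\int V\exp(\sqrt{tp}\,\tr V^\top Z)\,\Pi_\nu(dV|Y_1)}{\int\exp(\sqrt{tp}\,\tr V^\top Z)\,\Pi_\nu(dV|Y_1)}.
\]
\item Let $\rho_0$ be the law under which $t$ is uniform on $[0,\delta]$ and $Z$ is an independent standard Gaussian matrix. Draw $N=\lceil pe^{\delta pk}\rceil$ pairs independently from $\rho_0$. Among the resulting projections $P=P(t,Z)$, let $P_{\nu,\gamma}$ be the first that maximizes the score
\[
\frac1{n_2}\sum_{y_i\in Y_2}|Py_i|^2-\rank P .
\]
\end{enumerate}
The score estimates $f(P):=\tr(\Lambda U^\top PU)\in[0,\tr\Lambda]$.

\begin{lem}\label{list}
If $k=K$, then for a constant $c_0$ that depends only on $\Lambda$ and $\beta$,
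\[
\liminf_{n\to\infty}\E f(P_{\nu,\gamma})\ge\tr\Big(\Lambda\,C_*\big(\tfrac\beta{1-\gamma}\big)\Big)-\frac{\ell_1W_2(\pi,\nu)^2}{\beta\gamma^2}-c_0\sqrt\gamma .
\]
\end{lem}

\begin{proof}
\emph{A true side observation.} Let $\rho_1$ be the law, given $U$, under which $t$ is uniform on $[0,\delta]$ and $Z=\sqrt{tp}\,U+G$. Put $\bar f=\int f(P(t,Z))\,d\rho_1$. Since $(I-P(t,Z))\mu_\nu=0$, we have $f(P(t,Z))\ge\tr\Lambda-\|(U-\mu_\nu)\Lambda^{1/2}\|_F^2$. When $(t,Z)\sim\rho_1$, the matrix $\mu_\pi$ equals $\E[U|Y_1,t,Z]$. By orthogonality,
\[
\E\bar f\ge\sum_{i=1}^K\ell_i\big(1-\E|(U-\mu_\pi)e_i|^2\big)-\ell_1\E\|\mu_\pi-\mu_\nu\|_F^2 .
\]
Discarding all columns of $Z$ except the $i$th can only increase the mean square error. So (F1) gives
\[
\E|(U-\mu_\pi)e_i|^2\le\frac2{\delta p}\MI(U;Z_{\delta e_ie_i^\top}|Y_1).
\]
By Lemma \ref{info} and \eqref{slope}, at the aspect ratio $\beta/(1-\gamma)$, the limit of the right side is at most $1-e_i^\top C_*(\beta/(1-\gamma))e_i$. By (F2), applied given $Y_1$, and by \eqref{mismatch},
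\[
\E\|\mu_\pi-\mu_\nu\|_F^2\le n_1W_2(\pi,\nu)^2/(\delta p).
\]
Thus $\E\bar f$ satisfies the asserted bound without its last term.

\emph{Guessing.} Fix $\epsilon>0$ and condition on $(U,Y_1)$. Let $\mathcal A$ be the set of pairs with $f(P(t,Z))\ge\bar f-\epsilon$. As $0\le f\le\tr\Lambda$, we have $\rho_1(\mathcal A)\ge\epsilon':=\epsilon/(\epsilon+\tr\Lambda)$. By Cauchy--Schwarz,
\[
\rho_1(\mathcal A)^2\le\rho_0(\mathcal A)\int\Big(\frac{d\rho_1}{d\rho_0}\Big)^2d\rho_0\le\rho_0(\mathcal A)\,e^{\delta pK}.
\]
So the $N$ draws all miss $\mathcal A$ with probability at most $\exp(-p\epsilon'^2)$.

\emph{Checking.} Let $\widehat\Lambda=n_2^{-1}\sum x_ix_i^\top$, with sums over the samples in $Y_2$. The score of $P$ minus $f(P)$ equals
\[
\tr\big((\widehat\Lambda-\Lambda)U^\top PU\big)+\frac2{n_2}\sum\xi_i^\top PUx_i+\Big(\frac1{n_2}\sum|P\xi_i|^2-\rank P\Big).
\]
The first term is $o_P(1)$ uniformly in $P$. Condition on everything except the noise in $Y_2$. The second term is then Gaussian with variance at most $4\tr\widehat\Lambda/n_2$. The third is $1/n_2$ times a centered chi-square variable with at most $Kn_2$ degrees of freedom. Since $(\log N)/n_2\to\beta K\gamma$, the usual tail bounds and a union bound show that all $N$ differences are at most $c_0\sqrt\gamma/2$ in absolute value, with probability tending to one.

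Hence $f(P_{\nu,\gamma})\ge\bar f-\epsilon-c_0\sqrt\gamma$ with probability tending to one. Take expectations and let $\epsilon\downarrow0$.
\end{proof}

Now enumerate all pairs $(\nu_j,\gamma_j)$, where $\gamma_j\in\{1/2,1/3,\dots\}$ and $\nu_j$ is a finitely supported law on some $\R^{K_j}$ with rational atoms and weights. Let $k_n\to\infty$ with $k_n\le\log n$. Define $\widehat P$ as the projection onto the sum of the ranges of those $P_{\nu_j,\gamma_j}$ for which $K_1+\dots+K_j\le k_n$. Its rank is at most $k_n$, and its definition involves neither $\pi$ nor $K$.

\begin{lem}\label{subspace}
If $\beta$ is regular for $\pi$, then $U^\top\widehat PU\to C_*$ in probability.
\end{lem}

\begin{proof}
For each fixed $j$ we eventually have $\widehat P\succeq P_{\nu_j,\gamma_j}$. So $\E f(\widehat P)$ obeys the bound of Lemma \ref{list} for every listed pair of dimension $K$. First let $\nu$ tend to $\pi$ in $W_2$, and then let $\gamma\downarrow0$. Every limit point of $C_*(\beta/(1-\gamma))$ maximizes the potential at $\beta$, and so equals $C_*$. Therefore the bounded matrices $D_n=C_*-U^\top\widehat PU$ satisfy $\limsup\E\tr(\Lambda D_n)\le0$. By Lemma \ref{converse}, the negative part of $D_n$ tends to zero in mean. Since $\Lambda\succ0$, so does the positive part.
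\end{proof}

\subsection{Derivation of the optimal estimator}\label{sec:calib}

It remains to choose a matrix on the estimated subspace. In general $H$ and $C_*$ need not commute, so the reduction to $2\times2$ blocks used in \cite{DGJ,GTSW} is unavailable. Moreover, some spikes may be invisible in the data. We combine the norm-preserving completion of a block matrix \cite{Par,DKW} with unbiased moment estimates in the spirit of Kong and Valiant \cite{KV}.

\begin{lem}\label{calib}
There are integers $k_n\to\infty$, $k_n\le\log n$, and a rule, both depending only on $\tau$, with the following property. The rule takes the $m$ reserved samples and a frame $V$ with at most $k_n$ columns, independent of those samples given $U$. It returns $\widehat B\succeq0$ such that, under Assumptions \ref{a1} and \ref{a2},
\[
\|T-V\widehat BV^\top\|\le\|T(I-VV^\top)\|+o_P(1).
\]
\end{lem}

\begin{proof}
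Condition on $U$ and $V$. Fix an integer $j$, and let $\mathcal F_j$ be the family of problems in which $p\le jn$, $\E|x|^4\le j$, the frame $V$ has at most $j$ columns, and no $\ell_i$ lies in $(\tau,\tau+1/j)$. In this family $\|\Sigma_X\|\le j$ and $\|T\|\le j$. Also $T=h_j(\Sigma_X)$ for a known continuous function $h_j$. All estimates in Steps 1--3 are uniform over $\mathcal F_j$. Put $r_0=\|T(I-VV^\top)\|\le j$.

\emph{Step 1: an oracle choice.} Write $T$ in blocks with respect to the range of $V$ and its complement. For $r>r_0$ we have $T_{21}T_{12}+T_{22}^2\prec r^2I$. Set
\[
B_r=T_{11}+T_{12}T_{22}(r^2I-T_{22}^2)^{-1}T_{21}\succeq0 .
\]
The lower right blocks of the two matrices $rI\pm(T-VB_rV^\top)$ are positive definite. Both Schur complements equal $r\big(I-T_{12}(r^2I-T_{22}^2)^{-1}T_{21}\big)\succeq0$. Thus $\|T-VB_rV^\top\|\le r$. A limit point as $r\downarrow r_0$ gives a matrix $B^\circ$ with $0\preceq B^\circ\preceq2jI$ and $\|T-VB^\circ V^\top\|\le r_0$.

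\emph{Step 2: moments.} Fix an integer $l\ge1$. Form $l$ disjoint groups of $b=\lfloor m/l\rfloor$ reserved samples. Let $A_i$ be the sample covariance of group $i$ minus $I_p$, so that $\E A_i=\Sigma_X$. For deterministic unit vectors $v,v'$, the fourth moment bound gives $\E(v^\top(A_i-\Sigma_X)v')^2=O(1/b)$. Summing over an orthonormal basis gives $\E|A_iv'|^2=O(1+p/b)=O(\log n)$. In the identity
\[
v^\top(A_1\cdots A_l-\Sigma_X^l)v'=\sum_{i=1}^lv^\top\Sigma_X^{i-1}(A_i-\Sigma_X)A_{i+1}\cdots A_lv',
\]
independence shows that each term has second moment $O((\log n)^l/n)$. Hence $V^\top\Sigma_X^lV$ can be estimated consistently. Approximating $h_j^l$ by polynomials on $[0,j]$, with slowly increasing degree, we can also estimate each $V^\top T^lV$ consistently.

\emph{Step 3: a data-driven choice.} Choose an integer $q$ with $(4j^5)^{1/(2q)}\le1+1/(2j^2)$, and let
\[
\phi(B)=\tr\big(V^\top(T-VBV^\top)^{2q}V\big).
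\]
This is a polynomial in the entries of $B$ and of $V^\top T^lV$, $l\le2q$. Substitute the estimates from Step 2, and let $\widehat B$ minimize the result over $0\preceq B\preceq2jI$. Then
\[
\phi(\widehat B)\le\phi(B^\circ)+o_P(1)\le jr_0^{2q}+o_P(1).
\]
Put $\mathcal E=T-V\widehat BV^\top$, so that $\|\mathcal E\|\le2j$. Let $z$ be a unit eigenvector of $\mathcal E$ with $|\mathcal Ez|=\|\mathcal E\|$. If $|V^\top z|\le1/(2j^2)$, then
\[
\|\mathcal E\|\le|T(I-VV^\top)z|+|\mathcal EVV^\top z|\le r_0+1/j .
\]
Otherwise, the inequality $\phi(\widehat B)\ge\|\mathcal E\|^{2q}|V^\top z|^2$ gives
\[
\|\mathcal E\|\le(4j^5)^{1/(2q)}r_0+o_P(1)\le r_0+1/(2j)+o_P(1).
\]

\emph{Step 4: letting $j$ grow.} By uniformity there is an integer $N_j$ such that, for $n\ge N_j$, the probability that $\|\mathcal E\|>r_0+1/j$ is at most $1/j$ throughout $\mathcal F_j$. Let $k_n$ be the largest $j\le\log n$ with $N_j\le n$, and use the rule of level $k_n$. Any sequence of problems satisfying the assumptions lies in $\mathcal F_{k_n}$ for all large $n$.
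\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Construct $\widehat P=VV^\top$ with the sequence $k_n$ of Lemma \ref{calib}, taking for $V$ a uniformly random orthonormal basis of its range. Set $\widehat M_n=V\widehat BV^\top$. Lemmas \ref{subspace} and \ref{calib}, together with \eqref{residual}, give $L_n(\widehat M_n)\le L_*+o_P(1)$. Part (ii) gives the reverse inequality. Rotating the data rotates the law of $\widehat M_n$ in the same way, since the guesses $Z$ are rotation invariant. So the law of the loss is the same for every $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iv)]
We may assume that $\|M_n\|\le2\|H\|$, since otherwise the zero matrix has smaller loss. Round the eigenvalues of $M_n$ to a grid of mesh $\epsilon$. The result $M'$ has a bounded number of distinct eigenvalues. Let $P$ be the projection onto the smallest $M'$-invariant subspace containing the range of $\widehat P$. Its rank is $O(\log n)$, so Lemmas \ref{converse} and \ref{subspace} imply that $U^\top PU\to C_*$ in probability. Since $PM'(I-P)=0$,
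\[
L_n(M_n)+\epsilon\ge\|PT(I-P)\|=\|C_*^{1/2}H(I-C_*)^{1/2}\|+o_P(1).
\]
By Lemma \ref{fixed} below, $HC_*H\succeq HC_{\OS}H\succeq c(\ell_d)^2H^2$. The last norm is therefore at least $c(\ell_d)L_*$.
\end{proof}

\subsection{Comparison with the optimal shrinker}

\begin{lem}\label{fixed}
We have $\Gamma(C_*)=\beta C_*(I-C_*)^{-1}$ and $C_*\succeq C_{\OS}$.
\end{lem}

\begin{proof}
For $\delta\ge0$, let $C$ maximize $\Phi(C)+\frac{\beta\delta}2\tr C$. Twice the gradient at $C$ is $D=\Gamma(C)+\beta\delta I-\beta C(I-C)^{-1}$. First-order optimality on the cone gives $D\preceq0$ and $\tr(DC)=0$, so $DC=0$. On the kernel of $C$, the quadratic form of $D$ is nonnegative. Hence $D=0$. The case $\delta=0$ is the first assertion.

For $\delta>0$ we obtain $C\succ0$ and $C\succeq I-\beta(\beta I+\Gamma(C))^{-1}$. Suppose that $C\succeq\diag(q_i)$ with all $q_i>0$. Monotonicity of $\Gamma$ and comparison with the best linear predictor give $\Gamma(C)\succeq\diag(\ell_i^2q_i/(1+\ell_iq_i))$. Thus $C\succeq\diag(q_i')$, where
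\[
\frac1{q_i'}=1+\frac\beta{\ell_i}+\frac\beta{\ell_i^2}\cdot\frac1{q_i}.
\]
The iterates of $q_i\mapsto q_i'$ converge to $c(\ell_i)^2$, so $C\succeq C_{\OS}$. As $\delta\downarrow0$, every limit point of $C$ maximizes $\Phi$ and is therefore dominated by $C_*$.
\end{proof}

Let $x_+$ consist of the coordinates of $x$ with $\ell_i>\sqrt\beta$. Let $w=w_{C_{\OS}}$, and for a unit vector $a$ define
\[
\kappa(a)=\E\Big[\big(\E[(a^\top x)^2\,|\,w]\big)^2\Big].
\]
By Jensen's inequality, $\kappa(a)\ge(a^\top\Lambda a)^2$.

\begin{thm}[When shrinkage is suboptimal]\label{compare}
Suppose that Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(i)] We have $\ell_d^{-1}\sqrt{\beta/(\beta+\ell_d)}\le L_*\le L_{\OS}$. If $\pi$ is Gaussian, then every $\beta$ is regular, $C_*=C_{\OS}$ and $L_*=L_{\OS}$.
\item[(ii)] For every $\pi$, a bulk-free estimator that uses the data only through $S_n$ has loss at least $L_{\OS}-o_P(1)$.
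\item[(iii)] If $\ell_d>\sqrt\beta$, then $L_*<L_{\OS}$ unless $a^\top x$ is Gaussian for some unit vector $a$ with $\Lambda a=\ell_da$.
\item[(iv)] If $\ell_d\le\sqrt\beta$, then $L_*<L_{\OS}$ unless some unit vector $a$ with $\Lambda a=\ell_da$ satisfies both $\E[a^\top x|x_+]=0$ and $\kappa(a)\le\beta$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Lemma \ref{fixed} and $\Gamma\preceq\Lambda$,
\begin{equation}\label{sandwich}
\beta(\beta I+\Lambda)^{-1}\preceq\beta(\beta I+\Gamma(C_*))^{-1}=I-C_*\preceq I-C_{\OS}.
\end{equation}
This gives both bounds. For Gaussian $\pi$, the potential is invariant under conjugation by diagonal sign matrices, so its greatest maximizer is diagonal. On diagonal matrices $\diag(q_i)$ the potential is a sum of functions of the $q_i$, with derivatives
\[
\frac{q_i}2\Big(\frac{\ell_i^2}{1+\ell_iq_i}-\frac\beta{1-q_i}\Big).
\]
Hence $C_*=C_{\OS}$. This matrix is continuous in $\beta$. So the convex function $\beta\mapsto\max\Phi$ has a continuous choice of subgradient and is everywhere differentiable. As in the proof of Theorem \ref{main}(i), every $\beta$ is regular.

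(ii) Let $\widehat\Lambda=X^\top X/n$. Multiplying $Y$ on the left by an orthogonal matrix does not change $S_n$. In computing the law of $(U,S_n)$, we may therefore replace $X$ by $\sqrt n\,\widehat\Lambda^{1/2}$ padded with zero rows. Let $\widehat\Lambda'$ be the corresponding matrix for the signal law $\Nc(0,\Lambda)$. By convexity and data processing, the relative entropy of the law of $(U,S_n)$ under $\pi$, with respect to its law under $\Nc(0,\Lambda)$, is at most
\[
\frac n2\E\|\widehat\Lambda^{1/2}-\widehat\Lambda'^{1/2}\|_F^2\le\frac n{\ell_K}\Big(\E\|\widehat\Lambda-\Lambda\|_F^2+\E\|\widehat\Lambda'-\Lambda\|_F^2\Big)=O(1).
\]
So events determined by $(U,S_n)$ and independent randomness that have vanishing probability in the Gaussian model also have vanishing probability under $\pi$. By (i), Lemma \ref{converse} thus holds with $C_{\OS}$ in place of $C_*$ for projections computed from $S_n$. Now repeat the proof of Theorem \ref{main}(ii).

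For (iii) and (iv), suppose that $L_*=L_{\OS}$, and let $a$ be a top unit eigenvector of $H(I-C_*)H$. By \eqref{sandwich}, it is also a top eigenvector of $H(I-C_{\OS})H$. Hence $\Lambda a=\ell_da$ and $a^\top(C_*-C_{\OS})a=0$. It follows that $C_*a=qa$ with $q=c(\ell_d)^2$. By Lemma \ref{fixed},
\begin{equation}\label{equality}
\E\big[\E[a^\top x|w]^2\big]=a^\top\Gamma(C_{\OS})a\le a^\top\Gamma(C_*)a=\frac{\beta q}{1-q}=\frac{\ell_d^2q}{1+\ell_dq}.
\end{equation}

(iii) Here $q>0$. The right side of \eqref{equality} is the second moment of the best linear predictor of $a^\top x$ from $\zeta=a^\top w=\sqrt q\,a^\top x+a^\top g$. So $\E[a^\top x|\zeta]$ is linear in $\zeta$. The logarithmic derivative of the density of $\zeta$ is $\sqrt q\,\E[a^\top x|\zeta]-\zeta$, and hence $\zeta$ is Gaussian. Dividing characteristic functions shows that $a^\top x$ is Gaussian.

(iv) Here $q=0$, so \eqref{equality} gives $\E[a^\top x|w]=0$. For any integrable function $u(x)$,
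\[
\E[u(x)e^{\mathrm i\theta^\top w}]=e^{-|\theta|^2/2}\,\E[u(x)e^{\mathrm i\theta^\top C_{\OS}^{1/2}x}].
\]
By uniqueness of Fourier transforms,
\begin{equation}\label{fourier}
\E[u(x)|w]=0\quad\Longrightarrow\quad\E[u(x)|x_+]=0 .
\end{equation}
This proves the first condition.

For the second, let $v=\E[(a^\top x)^2|w]$ and $v_b=\min(v,b)$. The channel with matrix $C_{\OS}+taa^\top$ is equivalent to observing $w$ and $\zeta_t=\sqrt t\,a^\top x+g'$, with $g'\sim\Nc(0,1)$ independent. Predicting $a^\top x$ by a multiple of $v_b\zeta_t$ gives
\[
a^\top\Gamma(C_*+taa^\top)a\ge\frac{(\E[a^\top x\,v_b\zeta_t])^2}{\E[v_b^2\zeta_t^2]}=\frac{t\,(\E[vv_b])^2}{\E v_b^2+t\,\E[v_b^2v]}.
\]
Letting $t\downarrow0$ and then $b\to\infty$, we see that the left side is at least $t(\kappa(a)-o(1))$. Since $C_*a=0$,
\begin{align*}
0\ge\Phi(C_*+taa^\top)-\Phi(C_*)&=\frac12\int_0^ta^\top\Gamma(C_*+t'aa^\top)a\,dt'+\frac\beta2\big(t+\log(1-t)\big)\\
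&\ge\frac{t^2}4\big(\kappa(a)-\beta-o(1)\big).
\end{align*}
Therefore $\kappa(a)\le\beta$.
\end{proof}

The lower bound in Theorem \ref{compare}(i) cannot be improved, even when every spike is subcritical. Take $K=1$, and let $\pi$ put mass $1-\epsilon$ at $0$ and mass $\epsilon/2$ at each of $\pm\sqrt{\ell/\epsilon}$. As $\epsilon\downarrow0$ the entropy of $\pi$ vanishes, so $\psi(C)\to\ell C/2$ uniformly and $C_*\to\ell/(\ell+\beta)$. Theorem \ref{main}(iii) thus covers cases in which the principal components give no starting point.

\subsection{The case $\sigma\neq1$}\label{sec:sigma}
For noise $\sigma\xi_i$, apply the estimator to the data $y_i/\sigma$ with the cutoff $\tau/\sigma^2$, and divide the result by $\sigma^2$. The optimal loss is again $\|H(I-C_*)^{1/2}\|$, with $C_*$ computed from the law of $x/\sigma$.

\section{APPLICATION TO THE MANIFOLD MODEL}

Theorem \ref{main} applies directly to the law of a curved patch, with no approximation by a tangent space. In \cite[Theorem 3]{GTSW}, the spectral threshold is required to lie between the curvature eigenvalues and the tangent eigenvalues. That situation is the case $\tau=\sqrt\beta$ of our setting, and part (i) below applies to it. Parts (ii) and (iii) concern noise levels at which shrinkage fails.

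\begin{cor}\label{manifold}
Let $\pi$ be the centered law of a patch, and let $\sigma=1$.
\begin{enumerate}
\item[(i)] If $\ell_d>\sqrt\beta$, then $L_*<L_{\OS}$.
\item[(ii)] If the patch is a graph over the coordinates $x_+$, then $L_*<L_{\OS}$ however small $\ell_d$ is.
\item[(iii)] Let $\pi$ be uniform on a solid ellipsoid of dimension $d=K\ge2$, and fix $\ell_1\ge\dots\ge\ell_{d-1}>\sqrt\beta$. There is a number $\omega>1$, depending only on these values and $\beta$, such that $L_*<L_{\OS}$ whenever $\ell_d>\sqrt{\beta/\omega}$. Moreover,
\[
\omega\to\frac{5(d+2)}{3(d+4)}\qquad\text{as }\ell_{d-1}\to\infty .
\]
\end{enumerate}
\end{cor}

\begin{proof}
A bounded nonconstant variable is not Gaussian, so (i) follows from Theorem \ref{compare}(iii). For the other parts we may thus assume that $\ell_d\le\sqrt\beta$, and apply Theorem \ref{compare}(iv). In (ii), $\E[a^\top x|x_+]=a^\top x$, which is nonzero for every unit vector $a$.

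In (iii), write $x=\sqrt{d+2}\,\Lambda^{1/2}\theta$ with $\theta$ uniform on the unit ball. The variable $b=1-\theta_1^2-\dots-\theta_{d-1}^2$ has the law $\mathrm{Beta}(\frac32,\frac{d-1}2)$, so
\[
\E b=\frac3{d+2},\qquad\E b^2=\frac{15}{(d+2)(d+4)}.
\]
Also $\E[\theta_d^2|x_+]=b/3$. Therefore $\kappa(e_d)=\omega\ell_d^2$, where $\omega=\E[\E[b|w]^2]/(\E b)^2$ does not depend on $\ell_d$. By \eqref{fourier}, applied to $b-\E b$, the variable $\E[b|w]$ is not constant, so $\omega>1$. As $\ell_{d-1}\to\infty$, the coordinates $\theta_1,\dots,\theta_{d-1}$ can be estimated consistently from $w$. Hence $\omega\to\E b^2/(\E b)^2$.
\end{proof}

The gain from curvature can be an arbitrarily large factor. Consider the arc of a parabola
\[
x=\Big(\sqrt{3\ell_1}\,t,\ \sqrt{5\ell_2}\,\frac{3t^2-1}2\Big),\qquad t\text{ uniform on }[-1,1],
\]
with $\ell_2=\sqrt\beta$, and take the target $\Sigma_X^\dagger$, as in the curved-surface experiment of \cite{GTSW}. By Theorem \ref{compare}(ii), every bulk-free function of the sample covariance fails. As $\ell_1\to\infty$, the parameter $t$ can be estimated consistently from $w$, so $\Gamma(C_*)\succeq\Gamma(C_{\OS})\succeq(1-o(1))\Lambda$. Then \eqref{sandwich} gives
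\[
\frac{L_*}{L_{\OS}}\to\Big(\frac\beta{\beta+\sqrt\beta}\Big)^{1/2}<\beta^{1/4}.
\]
The strong coordinate locates each sample on the arc, and this location determines its weak coordinate. The weak direction can then be learned as in a regression problem, where there is no spectral threshold.

\section{CONCLUSIONS}

We have determined the optimal operator norm loss for bulk-free estimation of the precision matrix under a general signal distribution, and shown that not knowing this distribution costs nothing asymptotically. The loss found in \cite{GTSW} is the value of our formula at the Gaussian distribution, which is least favorable among distributions with a given covariance. On a manifold, both that loss and the threshold $\sqrt\beta$ can be improved by using more than the sample covariance.

Several questions remain. At the countably many irregular aspect ratios we prove only the lower bound. For estimators that are not bulk-free, we determine the optimal loss only up to the factor $c(\ell_d)$. As in \cite{GTSW}, we assume that the members of a patch are known. Finally, it would be useful to identify the manifolds on which $L_*$ can be attained in polynomial time. Lemma \ref{calib} applies to any estimated subspace of small dimension, so it can also be combined with efficient methods such as those of \cite{MV,ZSF}.

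\end{document}
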